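# Causal Small Area Inference When Area Ignorability Must Be Verified

Claude

*Autonomous unpublished manuscript*

## Abstract

Area ignorability allows a survey to pool respondents across areas, and Ito and Sugasawa (2026) derive the resulting efficiency bound for area-specific treatment effects. We determine how much of this precision survives when the assumption must be verified from the same survey. We consider $n$ respondents, $J$ areas of comparable size $m=n/J$, bounded outcomes, uniform overlap, and self-weighting sampling within areas. The covariates form $K$ cells, each with at least of order $\log n$ expected respondents nationally. Intervals must have valid coverage, averaged over areas, whether or not area ignorability holds. When it does hold, their optimal worst-case length is of order
$$hm^{-1/2}+(nm)^{-1/4}+(K/nm)^{1/2},$$
where $h$ bounds the heterogeneity of the effect across cells. If the outcomes are area-ignorable but the propensity score varies freely across areas, a term $(K/nm)^{1/4}$ is added. This term is sharp when $K\ge m^{1+\gamma}$ for a fixed $\gamma>0$. Hence, for $J\ge m^{1+\gamma}$, the usual length $m^{-1/2}$ is attainable with up to order $n/\log n$ cells in the first case, but only with $O(J)$ cells in the second. For $K\ge m^2$, a valid bound on the root mean squared error incurs the additional term even under full area ignorability. A single procedure attains all these rates.

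*Key words and phrases:* Area ignorability; Average coverage; Causal inference; Honest confidence intervals; Minimax lower bound; Small area estimation

## 1 Introduction

Kuriwaki and Yamauchi (2021) proposed to borrow strength across small areas through covariates recorded only in a survey. Ito and Sugasawa (2026) extended this idea to treatment effects, with a doubly robust estimator and an efficiency bound. In their application, the reported standard errors are between six and more than a hundred times smaller than those of the direct estimator. The gain rests on *area ignorability*: given the covariates, neither the potential outcomes nor the treatment depends on the area. Both papers examine the assumption by regressing the outcome on area indicators and covariates, and Kuriwaki and Yamauchi recommend equivalence tests. This raises the question of how much precision any diagnostic can justify.

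We answer this question for categorical covariates. We require coverage in a model in which every area has its own propensity score and outcome regressions, and we measure length on the submodel in which the outcomes are area-ignorable. The answer has four terms. One is the heterogeneity term of the efficiency bound. A second limits the effective sample size per area to $\sqrt{nm}$, rather than $n$. The other two measure the confounding that can be hidden within areas.

These last two terms show that the treatment part of area ignorability is quantitatively important. It is not needed for identification or for the rate of point estimation, and the regression diagnostic does not examine it. Yet with many areas it determines whether the survey can support nearly $n$ covariate cells or only $J$ of them.

The term $(nm)^{-1/4}$ is an instance of a classical limit on adaptive confidence sets for Gaussian means (Li, 1989; Baraud, 2004; Robins and van der Vaart, 2006). Average coverage is studied by Cai, Low and Ma (2014) and Armstrong, Kolesár and Plagborg-Møller (2022). Those results start from a nearly unbiased estimate of each coordinate, which is unavailable here when most cells of an area are empty. Indeed, Zeng et al. (2024) show that uniformly consistent estimation in one population with $m$ observations requires $K=o(m\log m)$; see Tan and Syrgkanis (2026) for a matching upper bound. Li, Zhang and Jiang (2026) obtain intervals for small area causal effects under a linear mixed model. Liu, Mukherjee and Robins (2020) construct tests that can refute the coverage of doubly robust intervals, whereas our aim is to guarantee coverage.

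Our proofs borrow several tools. These are the joint perturbation of two nuisance functions of Robins et al. (2009), moment matching as in Zeng et al. (2024), collision statistics from conditional independence testing (Canonne et al., 2018; Neykov, Balakrishnan and Wasserman, 2021), and double cross-fitting (Newey and Robins, 2018). To our knowledge, the dependence of the optimal length on $K$ and on the treatment mechanism is new.

Section 2 gives the setting and the lower bound. Section 3 constructs the procedure and derives the optimal rates. Section 4 concludes. Proofs are in the Supplementary Material.

## 2 Limits of Inference without Area Ignorability

### 2.1 Settings and estimand

We observe $n$ independent copies of $(A,W,T,Y)$. Here $A\in\{1,\dots,J\}$ is the area, $W=(X,Z)\in\{1,\dots,K\}$ combines the census and survey-only covariates, $T\in\{0,1\}$ is the treatment, and $Y=Y(T)\in[0,1]$. Let $m=n/J\ge1$, and write $\operatorname{ave}_j$ for $J^{-1}\sum_j$. Define
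$$q_j=\mathbb P(A=j),\qquad p(w)=\mathbb P(W=w),\qquad p_j(w)=\mathbb P(W=w\mid A=j),$$
$$e_{jt}(w)=\mathbb P(T=t\mid A=j,W=w),\qquad \mu_{jt}(w)=\mathbb E[Y\mid A=j,W=w,T=t].$$
Let $e_t(w)$ and $\mu_t(w)$ be the pooled versions, which do not condition on $A$. Fix $\epsilon\in(0,1/4]$ and put $B=300/\epsilon^3$. The model $\mathcal P$ consists of the laws satisfying the following conditions.

- **(C1)** (Sampling and unconfoundedness) The respondents of each area are representative of that area, and $(Y(1),Y(0))\perp T\mid(W,A)$.
- **(C2)** (Overlap) $Jq_j$ and $p_j(w)/p(w)$ lie in $[\epsilon,1/\epsilon]$, and $e_{jt}(w)\ge\epsilon$.
- **(C3)** (Nationally populated cells) $np(w)\ge B\log n$ for every $w$.

The unconfoundedness in (C1) follows from Assumptions (A2) and (A4) of Ito and Sugasawa (2026). Condition (C2) is their overlap condition, scaled to allow growing $J$. Condition (C3) permits almost all cells to be empty within any one area. The estimand is
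$$\tau_j=\mathbb E[Y(1)-Y(0)\mid A=j]=\sum_wp_j(w)\{\mu_{j1}(w)-\mu_{j0}(w)\}.$$

Throughout, $\alpha\in(0,0.1]$ is fixed, $2\le K\le n/(2B\log n)$, and $n\ge n_0(\epsilon,\alpha)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\epsilon$ and $\alpha$ unless stated otherwise. We write
$$\kappa=\Big(\frac K{nm}\Big)^{1/2}=\frac{\sqrt{JK}}n\le1 .$$

### 2.2 Area ignorability and honest intervals

We measure departures from the two parts of area ignorability by
$$D_T=\mathbb E\{e_{A1}(W)-e_1(W)\}^2,\qquad D_Y=\sum_{t=0,1}\mathbb E\{\mu_{At}(W)-\mu_t(W)\}^2 .$$
For $h,\rho\in[0,1]$, let
$$\mathcal P(h,\rho)=\big\{P\in\mathcal P:\ D_Y=0,\ D_T\le\rho^2,\ \operatorname{Var}\{\mu_1(W)-\mu_0(W)\}\le h^2\big\}.$$
Full area ignorability corresponds to $\rho=0$. In that case the efficiency bound of Ito and Sugasawa gives a variance of order at most $h^2/m+1/n$. The choice $\rho=1$ leaves the propensity scores unrestricted within (C2).

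The regression diagnostic can miss a large bias. Let $J$ be even, let $K=2$, and let $(A,W)$ be uniform. For binary $Y$, set $\mu_{j0}=1/2$ and
$$(e_{j1}(w),\mu_{j1}(w))=\begin{cases}(3/4,\,1/3),& j+w\text{ even},\\ (1/4,\,1),& j+w\text{ odd}.\end{cases}$$
Then $(T,Y)$ is uniform on $\{0,1\}^2$ given $A$, and also given $W$. All area coefficients in the diagnostic regression vanish, and the pooled doubly robust estimator converges to zero. Nevertheless $\tau_j=1/6$ in every area.

We therefore allow arbitrary procedures. Call intervals $I_1,\dots,I_J$ *honest* if
$$\inf_{P\in\mathcal P}\operatorname{ave}_j\mathbb P(\tau_j\in I_j)\ge1-\alpha ,$$
and define
$$\mathcal L(h,\rho)=\inf_{\text{honest }I}\ \sup_{P\in\mathcal P(h,\rho)}\operatorname{ave}_j\mathbb E|I_j| .$$

Averaging the coverage is necessary for a useful answer. If coverage over $\mathcal P$ is required for one specified area, its interval has worst-case expected length $\gtrsim m^{-1/2}+\min(1,\sqrt K/m)$ even on $\mathcal P(0,0)$, however large $J$ is. This is shown at the end of Section S1.

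### 2.3 Lower bound

**Theorem 1.** *For all $h,\rho\in[0,1]$,*
$$\mathcal L(h,\rho)\gtrsim hm^{-1/2}+(nm)^{-1/4}+\kappa .$$
*If $K\ge m^{1+\gamma}$ for some $\gamma>0$, then also*
$$\mathcal L(h,\rho)\ge c_\gamma\,\rho\,\kappa^{1/2},$$
*where $c_\gamma>0$ depends only on $\gamma$. For every $K$, if $J\ge B\log n$, then*
$$\mathcal L(h,\rho)\gtrsim e^{-C\log n/\log\log n}\min\{\rho,(K/m)^{1/2}\}\,\kappa^{1/2}.$$

Only the first term uses uncertainty about the covariate distributions. The others would remain even if a census recorded every covariate.

The term $\rho\kappa^{1/2}$ has the following source. Suppose that an area's outcome regression departs from the national one in a way correlated with that area's propensity score. The departure can be made orthogonal to low-degree polynomials in the propensity score that vanish at zero, while having a nonzero mean. It then shifts $\tau_j$ at first order. In sparsely occupied cells, however, it changes the distribution of the data only at second order.

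## 3 Certified Causal SAE: Estimation and Inference

### 3.1 Estimation procedure

The procedure starts from a post-stratified estimator and bounds its error from the data. One statistic compares it with the doubly robust score in each area. Three further statistics use pairs of respondents who share an area and a cell to bound $D_T$ and $D_Y$, and hence the bias of that score. Ratios with zero denominators are set to zero.

**Algorithm 1** (Certified area-specific effects).

1. Draw six independent Poisson variables with mean $\nu=n/12$, and form disjoint folds $0,\dots,5$ of these sizes. If their sum exceeds $n$, report $\widehat\tau_j=0$ and $R_1=R_2=2$. Let $N(w)$ be the count of cell $w$ in fold 0. Call $w$ *large* if $K\le m$ and $N(w)\ge BJ\log n$.

2. Estimate $\mu_t(w)$ and $e_1(w)$ by national cell averages. Denote these by $\widehat\mu_t,\widehat e$ for fold 1 and by $\widetilde\mu_t,\widetilde e$ for fold 2. Put $\widehat d=\widehat\mu_1-\widehat\mu_0$.

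3. Let $\omega_{jt}(w)=1+n_{1-t}/(n_t+1)$, where $n_t$ counts the respondents in fold 2 with $W=w$ and $T=t$. These counts are restricted to area $j$ if $w$ is large, and are national otherwise.

4. Let $\widehat\tau_j$ be the average of $\widehat d(W)$ over the respondents of area $j$ in fold 3. If there are none, average over all of fold 0.

5. Define the score
$$\psi=\widehat d(W)+(2T-1)\,\omega_{AT}(W)\{Y-\widehat\mu_T(W)\}.$$
Let $G_j$ and $G_j'$ be the sums of $\psi-\widehat\tau_j$ over area $j$ in folds 4 and 5, respectively. Set $Q=\sum_jG_jG_j'/(nm)$.

6. Let $F_{jw}$ be the sum of $T-\widehat e(w)$ over the respondents in fold 4 with $(A,W)=(j,w)$. Define $F_{jw}'$ likewise from fold 5 and $\widetilde e$. Set
$$S_T=\sum_{j,w}\frac{F_{jw}F_{jw}'}{mN(w)}.$$
For $t=0,1$, define $S_t$ in the same way from the respondents with $T=t$, using the residuals $Y-\widehat\mu_t(w)$ and $Y-\widetilde\mu_t(w)$.

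7. Put
$$U_Q=|Q|+(nm)^{-1/2}+\kappa^2,\qquad U_Y=|S_0|+|S_1|+\kappa,$$
$$U_T=\min\Big\{|S_T|+\kappa,\ \frac{K\log n}m\Big\}+\frac{\mathbf 1\{K\le m\}}m .$$
For a sufficiently large $C_0=C_0(\epsilon,\alpha)$, report
$$R_1=\min\{2,\,C_0(U_Q+U_TU_Y)^{1/2}\},\qquad R_2=\min\{2,\,C_0(U_Q+U_Y)^{1/2}\},$$
and the intervals $I_j=\widehat\tau_j\pm2R_1/\alpha$.

### 3.2 Coverage and optimal length

The algorithm uses neither $h$ nor $\rho$.

**Theorem 2.** *For every $P\in\mathcal P$, with probability at least $1-\alpha/2$,*
$$\operatorname{ave}_j|\widehat\tau_j-\tau_j|\le R_1\quad\text{and}\quad\operatorname{ave}_j(\widehat\tau_j-\tau_j)^2\le R_2^2 .$$
*In particular, the intervals are honest. For every $P\in\mathcal P(h,\rho)$,*
$$\mathbb ER_1\lesssim hm^{-1/2}+(nm)^{-1/4}+\kappa+\min\{\rho,(K\log n/m)^{1/2}\}\kappa^{1/2},$$
$$\mathbb ER_2\lesssim hm^{-1/2}+\kappa^{1/2},\qquad \operatorname{ave}_j\mathbb E(\widehat\tau_j-\tau_j)^2\lesssim h^2/m+1/n+\kappa^2 .$$

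Theorems 1 and 2 together give the optimal length.

**Corollary 1.** *If $\rho=0$, or if $K\ge m^{1+\gamma}$ with constants allowed to depend on $\gamma$, then*
$$\boxed{\ \mathcal L(h,\rho)\asymp\frac h{\sqrt m}+\frac1{(nm)^{1/4}}+\Big(\frac K{nm}\Big)^{1/2}+\rho\Big(\frac K{nm}\Big)^{1/4}\ }$$
*For all $K$ and $\rho$, if $J\ge B\log n$, the same formula holds up to a factor $n^{o(1)}$ after replacing $\rho$ by $\min\{\rho,(K/m)^{1/2}\}$.*

With homogeneous effects and $K\le\sqrt{nm}$, we obtain $\mathcal L(0,0)\asymp(nm)^{-1/4}$. The efficiency bound suggests intervals shorter than $m^{-1/2}$ by a factor $J^{1/2}$. Only a factor of order $J^{1/4}$ can be certified.

With heterogeneous effects and $J\ge m^{1+\gamma}$, we obtain
$$\mathcal L(1,0)\asymp m^{-1/2},\qquad \mathcal L(1,1)\asymp m^{-1/2}\max(1,K/J)^{1/4}.$$
Under full area ignorability, verification therefore costs nothing in rate for any admissible $K$. If treatment rates can vary across areas, it is free exactly when $K=O(J)$. This loss is entirely a cost of verification, because the last bound in Theorem 2 shows that the estimation error is $O(m^{-1/2})$ in both cases.

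### 3.3 Certifying the mean squared error

Small area estimates are usually reported with a mean squared error. This criterion is sensitive to a small fraction of badly confounded areas, which makes it harder to certify. Call a pair $(\widehat\tau,R)$ *valid* if, for every $P\in\mathcal P$, $\operatorname{ave}_j(\widehat\tau_j-\tau_j)^2\le R^2$ with probability at least $1-\alpha$.

**Theorem 3.** *If $K\ge m^2$, then for all $h,\rho\in[0,1]$,*
$$\inf_{\text{valid }(\widehat\tau,R)}\ \sup_{P\in\mathcal P(h,\rho)}\mathbb ER\asymp\frac h{\sqrt m}+\Big(\frac K{nm}\Big)^{1/4}.$$

Thus, for $J\ge m^2$, a mean squared error of order $1/m$ can be certified if and only if $K=O(J)$, even when area ignorability holds in full.

## 4 Concluding Remarks

Area ignorability can be replaced by a data-driven error bound, provided that coverage is averaged over areas. The price depends on how treatment is assigned. This is relevant to treatments such as campaign contact, which may be targeted by state. It suggests that diagnostics should examine the treatment as well as the outcome.

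Our constants are not optimized, so Algorithm 1 establishes rates and is not a calibrated procedure for a particular survey. A subpolynomial gap remains when $\rho>0$ and $K$ is not polynomially larger than $m$. We have not treated unequal sampling weights within areas or continuous covariates.

## References

Armstrong, T. B., M. Kolesár, and M. Plagborg-Møller (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90, 2567–2602.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Annals of Statistics* 32, 528–551.

Cai, T. T., M. Low, and Z. Ma (2014). Adaptive confidence bands for nonparametric regression functions. *Journal of the American Statistical Association* 109, 1054–1070.

Canonne, C. L., I. Diakonikolas, D. M. Kane, and A. Stewart (2018). Testing conditional independence of discrete distributions. *Proceedings of STOC*.

Ito, T. and S. Sugasawa (2026). Causal small area estimation with survey-only covariates. arXiv:2605.03285.

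Kuriwaki, S. and S. Yamauchi (2021). Synthetic area weighting for measuring public opinion in small areas. arXiv:2105.05829.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics* 17, 1001–1008.

Li, Y., J. Zhang, and J. Jiang (2026). Small area causal inference. arXiv:2611.22339.

Liu, L., R. Mukherjee, and J. M. Robins (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science* 35, 518–539.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Neykov, M., S. Balakrishnan, and L. Wasserman (2021). Minimax optimal conditional independence testing. *Annals of Statistics* 49, 2151–2177.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

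Robins, J. and A. van der Vaart (2006). Adaptive nonparametric confidence sets. *Annals of Statistics* 34, 229–253.

Tan, J. and V. Syrgkanis (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

# Supplementary Material

## S1 Proof of Theorem 1

We use only that the average coverage is at least $0.8$. Let $P_0$ be the uniform law of $(A,W,T,Y)$ with binary $Y$. It belongs to $\mathcal P(0,0)$ and has all $\tau_j=0$. In each construction, quantities not mentioned are as under $P_0$. Potential outcomes are drawn independently of each other and of $T$ given $(A,W)$, so (C1) holds. The letters $\sigma_j$ and $\sigma_{jw}$ denote independent uniform signs, and $c$ is a sufficiently small numerical constant.

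We compute divergences for a sample of Poisson size with mean $2n$. That size is at least $n$ with probability at least $1/2$. Hence the total variation distance between two $n$-sample mixtures is at most twice its Poisson counterpart, and so at most $\sqrt{\chi^2}$. It therefore suffices to make $\chi^2\le10^{-4}$ to obtain a distance of at most $0.01$.

We also use the following identity. If $\ell$ and $\ell'$ are the likelihood ratios of Poisson processes with intensities $(1+f)\Lambda$ and $(1+f')\Lambda$ relative to $\Lambda$, then
$$\mathbb E_\Lambda[\ell\ell']=\exp\Big(\int ff'\,d\Lambda\Big).\tag{S1}$$

**Lemma S1.** *Let $\Pi_0,\Pi_1$ be priors on $\mathcal P$ whose data mixtures are within $0.01$ in total variation. Suppose that under $\Pi_0$ all $\tau_j=0$, and $P\in\mathcal P(h,\rho)$ with probability at least $0.99$. Suppose that under $\Pi_1$, for each $j$, $|\tau_j|\ge\delta$ with probability at least $1/2$. Then $\mathcal L(h,\rho)\ge0.08\,\delta$.*

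*Proof.* Draw $j$ uniformly. The interval $I_j$ contains a point of absolute value at least $\delta$ with probability at least $0.3$ under $\Pi_1$, and hence at least $0.29$ under $\Pi_0$. Under $\Pi_0$ it contains zero with probability at least $0.8$. So, with probability at least $0.08$, both events occur and $P\in\mathcal P(h,\rho)$. ∎

**Step 1: the term $hm^{-1/2}$.** Choose $v(w)\in\{-1,0,1\}$ with sum zero and at most one zero entry. With $a=c/\sqrt m$, set
$$p_j(w)=\frac{1+a\sigma_jv(w)}K,\qquad \mu_{j1}(w)=\frac{1+hv(w)}2 .$$
These laws lie in $\mathcal P(h,0)$, and $\tau_j=\sigma_j\delta$ with $\delta\ge ah/3$. By (S1), flipping one sign gives $\chi^2\le e^{16ma^2}-1$. The data mixtures given $\sigma_j=1$ and given $\sigma_j=-1$ are therefore within $0.01$. Average coverage then forces $I_j$ to contain both $\pm\delta$ with average probability at least $1-0.4-0.01$. This proves the first term.

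**Step 2: the term $(nm)^{-1/4}$.** Let $\Pi_0$ be concentrated at $P_0$. Under $\Pi_1$, set $\mu_{j1}=(1+a\sigma_j)/2$. Then $|\tau_j|=a/2$, and (S1) gives
$$1+\chi^2=\cosh(ma^2)^J\le\exp(nma^4/2).$$
Take $a=c(nm)^{-1/4}$ and apply Lemma S1.

**Step 3: the term $\kappa$.** Keep the same $\Pi_0$. Under $\Pi_1$, for $a\le1/2$, set
$$e_{j1}(w)=\frac{1+a\sigma_{jw}}2,\qquad\mu_{j1}(w)=\frac1{2(1+a\sigma_{jw})}.\tag{S2}$$
In cell $(j,w)$, the probabilities of $(T,Y)=(1,1),(1,0),(0,1),(0,0)$ are one quarter of
$$1,\qquad 1+2a\sigma_{jw},\qquad 1-a\sigma_{jw},\qquad 1-a\sigma_{jw}.$$
The cell has intensity $2m/K$. Thus (S1) gives
$$1+\chi^2=\cosh(3ma^2/K)^{JK}\le\exp\{9a^4/(2\kappa^2)\}.$$
With $\bar\sigma_j=K^{-1}\sum_w\sigma_{jw}$,
$$\tau_j=\frac{a^2-a\bar\sigma_j}{2(1-a^2)} .$$
This is at least $a^2/\{2(1-a^2)\}$ with probability at least $1/2$. Take $a^2=c\kappa$ and apply Lemma S1.

**Step 4: the term involving $\rho$.** Assume $J\ge B\log n$, which is automatic if $K\ge m$, and assume $\rho>0$.

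*Construction.* In every area, give each of the first $K'=K-1$ cells probability $\beta=1/\max(K,m)$. The last cell receives the remaining probability and is not perturbed. Condition (C3) holds. Put
$$M=K'\beta,\qquad\lambda=2m\beta\le2,\qquad\eta=\tfrac1{10}\min(1,\rho^2/M),\qquad z=9\lambda/4 .$$
Then $M\eta\asymp\min(\rho^2,K/m)$. We may assume $M\eta\ge\kappa$, since otherwise Step 3 already gives the claim.

Choose an integer $L\ge1$ such that
$$z^L/L!\le K^{-1/2}.\tag{S3}$$
Since $z\le4.5$, one can always take $L=O(\log n/\log\log n)$. If $K\ge m^{1+\gamma}$, then $z\le4.5K^{-\gamma/(1+\gamma)}$, and $L=\max\{10,\lceil(1+\gamma)/(2\gamma)\rceil\}$ suffices.

For $i=0,\dots,L$, define
$$x_i=\frac14+\frac i{2L},\qquad g_i=\frac{(-1)^i}{2^{L+2}x_i}\binom Li\in[-1,1].$$
An $L$th finite difference annihilates polynomials of degree less than $L$. Therefore
$$\sum_ig_i\,x_i^{k}(1-x_i)^{l}=0\qquad\text{if }k\ge1\text{ and }k+l\le L.\tag{S4}$$
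The finite difference of $1/x$ gives
$$\bar g:=\frac1{L+1}\sum_ig_i=\frac{L!\,(2L)^{-L}}{(L+1)2^{L+2}\prod_ix_i}\ge100^{-L}.$$

Independently for each $j$ and each $w\le K'$, draw $(e_{j1}(w),g_{jw})$ as follows. It equals $(1/2,0)$ with probability $1-\eta$, and equals $(x_i,g_i)$ with probability $\eta/(L+1)$ for each $i$. Both priors use this draw. Under $\Pi_0$, all outcome means are $1/2$. Under $\Pi_1$, set
$$\mu_{j1}(w)=\frac{1+a\sigma_jg_{jw}}2,\qquad a^2=\frac{c\kappa}{M\eta}\le1 .$$
Under $\Pi_0$, we have $D_T\le\mathbb E\{e_{A1}(W)-1/2\}^2$, and the prior mean of the right side is at most $M\eta/16\le\rho^2/160$. By Markov's inequality, $P\in\mathcal P(0,\rho)$ with probability at least $0.99$.

*Divergence.* Consider one perturbed cell, with control and treated counts $N_0$ and $N_1$. Their joint law is the same under both priors. Their sum $N$ is Poisson with mean $\lambda$, independently of the draw. Given the area sign $\sigma$, the likelihood ratio of this cell is
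$$\ell_\sigma=\mathbb E\Big[\prod_{i\text{ treated}}\{1+a\sigma g(2Y_i-1)\}\ \Big|\ N_0,N_1\Big],$$
where the expectation is over $g$ alone. The outcomes are fair coins under $\Pi_0$, so
$$\mathbb E_0[\ell_\sigma\ell_{\sigma'}]=1+\sum_{k\ge1}(a^2\sigma\sigma')^kc_k,\qquad c_k=\mathbb E\Big[\binom{N_1}k\{\mathbb E(g^k\mid N_0,N_1)\}^2\Big].$$

Since $x_i\in[1/4,3/4]$, the posterior probability that $g\ne0$ is at most $2\eta(3/2)^N$. By (S4), $\mathbb E(g\mid N_0,N_1)=0$ whenever $N_1\ge1$ and $N\le L$. Summing the Poisson series gives
$$c_k\le4\eta^2e^z\frac{z^k}{k!},\qquad c_1\le4\eta^2e^z\frac{z^{L+1}}{L!}.$$
Separating even and odd $k$, we can write $\mathbb E_0[\ell_\sigma\ell_{\sigma'}]=1+u_++\sigma\sigma'u_-$. By (S3), with a numerical constant $C$,
$$0\le u_+\le C\eta^2a^4\lambda^2,\qquad 0\le u_-\le C\eta^2(a^2\lambda K^{-1/2}+a^6\lambda^3).$$

Areas are independent, and cells are independent given the area sign. Hence
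$$1+\chi^2=\big\{\mathbb E_{\sigma,\sigma'}(1+u_++\sigma\sigma'u_-)^{K'}\big\}^J\le\exp\big(JK'u_++JK'^2u_-^2/2\big).$$
Let $\Gamma=JK'\eta^2a^4\lambda^2=4c^2K/K'\le8c^2$. The exponent is at most $C(\Gamma+\Gamma^2)$, so $\chi^2\le10^{-4}$ for small $c$.

*Separation.* Under $\Pi_1$, $\tau_j=(a\sigma_j\beta/2)\sum_{w\le K'}g_{jw}$. The sum has mean $K'\eta\bar g$ and variance at most $K'\eta$. If $K'\eta\bar g^2\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$,
$$|\tau_j|\ge aM\eta\bar g/4=\bar g\sqrt{cM\eta\kappa}/4 ,$$
and Lemma S1 applies. Otherwise,
$$\bar g\sqrt{M\eta\kappa}\le\sqrt{8\kappa/K'}\le4(nm)^{-1/4},$$
and Step 2 applies. In both cases $\mathcal L(h,\rho)\gtrsim100^{-L}\min\{\rho,(K/m)^{1/2}\}\kappa^{1/2}$, with a numerical constant. The two choices of $L$ complete the proof. ∎

For the claim about a specified area in Section 2.2, perturb only that area. Use $a=c/\sqrt m$ in Step 2 and $a^2=c\min(1,\sqrt K/m)$ in Step 3, and apply the argument of Lemma S1 with $j$ fixed.

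## S2 Proof of Theorem 2

**Lemma S2.** *Let $u,u'$ be independent centered random vectors in $\mathbb R^d$ whose covariance matrices have operator norm at most $s^2$. For $\theta\in\mathbb R^d$, put $S=\langle\theta+u,\theta+u'\rangle$. Then $\mathbb E|S|\le2|\theta|^2+2\sqrt d\,s^2$. Moreover, for $\alpha'\in(0,1)$, with probability at least $1-\alpha'$,*
$$|\theta|^2\le2|S|+4\sqrt d\,s^2/\alpha' .$$

*Proof.* We have $\mathbb ES=|\theta|^2$. The terms $\langle\theta,u\rangle$, $\langle\theta,u'\rangle$ and $\langle u,u'\rangle$ are uncorrelated, so $\operatorname{Var}S\le2s^2|\theta|^2+ds^4$. Both claims follow from this bound, Chebyshev's inequality and the arithmetic–geometric mean inequality. ∎

**Step 1: preliminary reductions.** We analyze the algorithm on an infinite independent sequence, so that the folds are independent Poisson samples. This changes the output with probability at most $e^{-n/6}$.

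Let $\mathcal E$ be the event that the following counts all lie between one half and twice their means:

- the national counts for each $(w,t)$ in folds 0, 1 and 2;
- the counts in fold 2 for each $(j,w,t)$ with $w$ large.

Let $\mathcal E_0$ be the part of this event that concerns fold 0. By (C2) and (C3), the national means are at least $25\log n$. On $\mathcal E_0$, so are the area-level means for large cells. Large cells exist only if $JK\le n$. Poisson tail bounds and a union bound therefore give $\mathbb P(\mathcal E^c)\lesssim n^{-2}$.

On $\mathcal E_0$, $N(w)\asymp np(w)$, and the cells that are not large have total probability $\lesssim K\log n/m$. On $\mathcal E$, all $\omega_{jt}(w)$, and hence $\psi$, are bounded by a constant. From now on we condition on a realization of fold 0 in $\mathcal E_0$.

For the analysis, replace each empty cell average in folds 1 and 2 by its population value. This changes nothing on $\mathcal E$. For each of these averages, the errors $\xi(w)$ are now independent across $w$, and
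$$\mathbb E\xi(w)=0,\qquad\mathbb E\xi(w)^2\lesssim1/\{np(w)\}.\tag{S5}$$
Here we used $\mathbb E[\mathbf 1\{V\ge1\}/V]\le2/\lambda$ for a Poisson variable $V$ with mean $\lambda$.

**Step 2: bounding $D_T$ and $D_Y$.** Consider any one of $S_T,S_0,S_1$. Let $\delta_{jw}$ be the corresponding area regression minus the pooled regression. Let $\lambda_{jw}\asymp mp(w)$ be the expected number of terms in $F_{jw}$.

Given fold 1, the $F_{jw}$ are independent, with means $\lambda_{jw}\{\delta_{jw}-\xi(w)\}$ and variances at most $\lambda_{jw}$. By (S5), $\mathbb EF_{jw}=\lambda_{jw}\delta_{jw}$, and the covariance matrix of $F$ is block diagonal in $w$. The block for $w$ has norm at most
$$\max_j\lambda_{jw}+\mathbb E\xi(w)^2\sum_j\lambda_{jw}^2\lesssim mp(w).$$
The array $F'$ is an independent copy of $F$.

Apply Lemma S2 to the vectors with coordinates $F_{jw}/\sqrt{mN(w)}$ and $F'_{jw}/\sqrt{mN(w)}$. Here
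$$d=JK,\qquad s^2\lesssim1/n,\qquad\sqrt d\,s^2\lesssim\kappa,\qquad|\theta|^2\asymp\operatorname{ave}_j\sum_wp(w)\delta_{jw}^2 .$$
Consequently, with probability at least $1-\alpha/8$,
$$D_T\lesssim|S_T|+\kappa,\qquad D_Y\lesssim U_Y.\tag{S6}$$
Also,
$$\mathbb E|S_T|\lesssim D_T+\kappa,\qquad\mathbb EU_Y\lesssim D_Y+\kappa.\tag{S7}$$

**Step 3: bias of the score.** Let $\bar\psi_j$ be the mean of $\psi$ in area $j$, given folds 0, 1 and 2. Write $\delta_{jt}=\mu_{jt}-\mu_t$ and $\xi_t=\widehat\mu_t-\mu_t$. Suppressing the argument $w$, direct calculation gives
$$\bar\psi_j-\tau_j=\sum_t(2t-1)\sum_wp_j\,(e_{jt}\omega_{jt}-1)(\delta_{jt}-\xi_t).\tag{S8}$$

For a Poisson variable $V$ with mean $\lambda$,
$$\mathbb E(V+1)^{-1}=(1-e^{-\lambda})/\lambda,\qquad\mathbb E(V+1)^{-2}\le\lambda^{-2}+3\lambda^{-3}.$$
Define $\zeta_{jt}=\omega_{jt}-1/e_{jt}$ on large cells and $\zeta_{jt}=\omega_{jt}-1/e_t$ on the others. These errors are independent across $w$ and independent of fold 1. The displayed formulas give $|\mathbb E\zeta_{jt}|\lesssim1/n$. They also give $\operatorname{Var}\zeta_{jt}\lesssim1/\{mp(w)\}$ on large cells and $\operatorname{Var}\zeta_{jt}\lesssim1/\{np(w)\}$ on the others.

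Write (S8) as $b_j+r_j$, where
$$b_j=\sum_t(2t-1)\sum_{w\text{ not large}}p_j\,(e_{jt}/e_t-1)\delta_{jt},$$
$$r_j=\sum_t(2t-1)\Big\{\sum_wp_je_{jt}\zeta_{jt}(\delta_{jt}-\xi_t)-\sum_{w\text{ not large}}p_j\,(e_{jt}/e_t-1)\xi_t\Big\}.$$
By (C2) and the Cauchy–Schwarz inequality,
$$\operatorname{ave}_j|b_j|\lesssim\{\min(D_T,K\log n/m)\,D_Y\}^{1/2},\qquad\operatorname{ave}_jb_j^2\lesssim D_Y.\tag{S9}$$

To bound the first sum in $r_j$, condition on fold 1 and note that $|\delta_{jt}-\xi_t|\le1$. The cells that are not large contribute $O(1/n)$ to its second moment. The large cells contribute at most a constant times
$$n^{-2}+m^{-1}\sum_wp\,(\delta_{jt}^2+\xi_t^2).$$
The second sum in $r_j$ has second moment $O(1/n)$ by (S5). Since $\sum_wp\,\mathbb E\xi_t^2\lesssim K/n$, we obtain
$$\operatorname{ave}_j\mathbb Er_j^2\lesssim1/n+\kappa^2+\mathbf 1\{K\le m\}D_Y/m.\tag{S10}$$

**Step 4: coverage.** Put $\Delta=\operatorname{ave}_j(\bar\psi_j-\widehat\tau_j)^2$, and condition on folds 0–3 with $\mathcal E$ holding. The $G_j$ are independent, with means $\nu q_j(\bar\psi_j-\widehat\tau_j)$ and variances $O(m)$. The vector $G'$ is an independent copy of $G$.

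Apply Lemma S2 to $G/\sqrt{nm}$ and $G'/\sqrt{nm}$, with $d=J$, $s^2\lesssim1/n$ and $|\theta|^2\asymp\Delta$. With conditional probability at least $1-\alpha/8$, we have $\Delta\lesssim U_Q$. Moreover,
$$\mathbb E[\,|Q|\mid\text{folds 0–3}]\lesssim\Delta+(nm)^{-1/2}.\tag{S11}$$

By Markov's inequality, with probability at least $1-\alpha/8$, $\operatorname{ave}_jr_j^2$ is bounded by a constant times the right side of (S10). Now combine these events with (S6), (S9), $1/n\le(nm)^{-1/2}$, and
$$\widehat\tau_j-\tau_j=(\widehat\tau_j-\bar\psi_j)+b_j+r_j .$$
For large $C_0$ and $n\ge n_0$, both error bounds in the theorem hold with probability at least $1-\alpha/2$. Truncation at 2 is harmless because $\widehat\tau_j,\tau_j\in[-1,1]$.

On this event, at most a fraction $\alpha/2$ of the areas have error exceeding $2R_1/\alpha$. Thus the intervals are honest.

**Step 5: length.** Let $P\in\mathcal P(h,\rho)$ and $d=\mu_1-\mu_0$. Then $b_j=0$ and $\tau_j=\sum_wp_jd$. By (C2), $\sum_wp\,(d-\tau_j)^2\lesssim h^2$.

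The number $V_j$ of area-$j$ respondents in fold 3 satisfies
$$\mathbb P(V_j=0)+\mathbb E[\mathbf 1\{V_j\ge1\}/V_j]\lesssim1/m .$$
Therefore, given folds 0 and 1, the mean squared error of $\widehat\tau_j$ is at most a constant times
$$\Big\{\sum_wp_j(\widehat d-d)\Big\}^2+\frac1m\sum_wp\,(\widehat d-\tau_j)^2 .$$
When $V_j=0$, this uses $N(w)\asymp np(w)$ and Jensen's inequality. By (S5), the expectation of this display is $\lesssim1/n+h^2/m+\kappa^2$. This proves the estimation bound.

Together with (S10) and (S11), the estimation bound gives
$$\mathbb E[U_Q\mathbf 1_{\mathcal E}]\lesssim h^2/m+(nm)^{-1/2}+\kappa^2 .$$
By (S7), $\mathbb EU_Y\lesssim\kappa$ and
$$\mathbb EU_T\lesssim\min(\rho^2,K\log n/m)+\kappa+\mathbf 1\{K\le m\}/m .$$
Finally, $\mathbb E\sqrt{U_TU_Y}\le\sqrt{\mathbb EU_T\,\mathbb EU_Y}$, and $\kappa/m\le(nm)^{-1/2}$ when $K\le m$. These inequalities give the bounds on $\mathbb ER_1$ and $\mathbb ER_2$. The exceptional events of Step 1 contribute only $O(n^{-2})$. ∎

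## S3 Proof of Theorem 3

The upper bound is attained by $R_2$. For the lower bound, any valid pair yields intervals $\widehat\tau_j\pm4R$ with average coverage at least $0.9\times15/16>0.8$. Step 1 of Section S1 then gives the term $hm^{-1/2}$.

For the other term, perturb each area of $P_0$ independently with probability $\eta=c\kappa$, using (S2) with $a=1/2$. Since $m^2\le K$, the calculation in Step 3 of Section S1 gives
$$1+\chi^2=\Big[1+\eta^2\big\{\cosh(3m/4K)^K-1\big\}\Big]^J\le\exp(J\eta^2m^2/K)=e^{c^2}.$$
For small $c$, the data mixture is thus within $0.01$ of the law of the data under $P_0$.

Each area independently has $\tau_j\ge1/6$ with probability at least $\eta/2$. Moreover, $J\eta\ge c\sqrt J$ and $J\ge n/K\ge2B\log n$. For $n\ge n_0$, Chebyshev's inequality therefore gives $\operatorname{ave}_j\tau_j^2\ge\eta/144$ with prior probability at least $0.9$.

Consider the ball with center $\widehat\tau$ and radius $R$ in the root mean square norm. It contains a point of norm at least $\sqrt\eta/12$ with probability at least $0.8$ under the mixture, and hence at least $0.79$ under $P_0$. Under $P_0$ it also contains the origin with probability at least $0.9$. It follows that
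$$\mathbb E_{P_0}R\ge0.69\sqrt\eta/24\gtrsim\kappa^{1/2}.$$
Since $P_0\in\mathcal P(h,\rho)$ for all $h$ and $\rho$, the proof is complete. ∎
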